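# The Communication Needed by Disconnection-aware Linear Observers with Separation-based Reconfiguration

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an attacked subsystem is cut off from a networked control system, the simplest way to reconfigure the observer in the attack detector is to switch off the corresponding local unit and leave the others unchanged. This study determines how much communication this scheme needs when the units are finite-dimensional, linear, and time-invariant and the links are two-way. Suppose that every remaining network has state and output matrices of norm at most one and admits a centralized observer with decay rate $\alpha\le1/16$ and with gain and overshoot at most $\gamma$. For $\gamma$ above a constant times $\alpha^{-8}$, the worst-case number of communication signals per physical interaction signal is of order exactly $\alpha^{-1}\log\gamma$. The lower bound holds for stable tracking alone, for units of any order designed with full knowledge of the network, although each configuration of that network, taken singly, needs no communication. The upper bound is attained by units designed from local models, without open-loop stability or weak coupling. Under the dual stabilizability assumption, the same order governs output feedback stabilization.

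## I. Introduction

A networked control system under attack can often be protected by cutting off the compromised part. The rest must keep running, and so must its attack detector. Model-based detectors are usually built on state observers [2], and an observer tuned to the full network can become unstable when a subsystem is removed. Storing one observer for each remaining network is impractical, since $N$ subsystems leave up to $2^N$ of them.

Sasahara, Ishizaki, Imura, and Sandberg [1] proposed *separation-based reconfiguration*. Each subsystem has a fixed local unit, the units communicate along the physical links, and a unit is switched off together with its subsystem. They constructed such units for the case where every remaining network is stable. Their units exchange one signal per physical interaction signal. Error feedback is kept out of these signals, so the poles of the network remain poles of the observer.

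This leaves open whether fixed units can do what a bank of centralized observers does: track unstable networks, speed up slow modes, and filter noise well, under every disconnection. This study shows that they can, and finds the price in communication.

### Contribution

Call the number of communication signals per physical interaction signal the *width*. All results concern finite-dimensional linear time-invariant (LTI) units and two-way links. Let $\alpha\le1/16$ and $\gamma$ be the decay rate and the gain and overshoot bound of centralized observers for the normalized remaining networks.

First, we construct units of width $O(\alpha^{-1}\log(\gamma/\alpha))$ that use only local models and track every such network. If the Kalman filter for unit noise intensities obeys the same decay bound, width $O(\alpha^{-1}\log(\gamma/(\alpha\delta)))$ reproduces it to relative accuracy $\delta$ (Theorem 1).

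Second, and this is the main result, we prove that width of order $\alpha^{-1}\log\gamma$ is necessary when $\gamma$ exceeds a constant times $\alpha^{-8}$ (Theorem 2). Only stable tracking is required, and the orders and gains of the units are unrestricted. In particular, no fixed width serves all detectable networks. The same obstruction limits the convergence rate on stable networks.

Third, we transfer both bounds to output feedback stabilization (Theorem 3).

### Related Work

The design in [1] is based on retrofit control [3], which assumes a stable preexisting network. The plug-and-play filters and detectors in [4], [5] need small-gain conditions. The synthesis methods in [6], [7] give sufficient conditions for controllers whose channels are a fixed multiple of those of the plant. For a single known network, Riccati solutions have been shown, under suitable assumptions, to be nearly local [8] and to have off-diagonal blocks of low numerical rank [9]. We know of no earlier lower bound on the communication needed to preserve stability under disconnection.

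The construction in Section III combines known ideas: partition-based moving-horizon estimation [10], the exchange of trajectories and multipliers in distributed predictive control [11], rational orthonormal bases for Riccati equations [12], and approximate closed-loop identities from system level synthesis [13]. Its role here is to show that the lower bound has the right order.

The lower bound is in the tradition of function-theoretic obstructions to robust and simultaneous stabilization [14], [15], which concern a controller that does not depend on the plant. We also use symmetrization of Boolean polynomials [16], the removal of identifiers by Ramsey's theorem [17], and a theorem of H. Cartan [18].

### Organization and Notation

Section II formulates the problem. Sections III and IV prove the upper and lower bounds. Section V treats control, and Section VI concludes.

Matrix norms are spectral norms, $\mathrm{col}$ stacks blocks vertically, and $\mathrm j$ is the imaginary unit. The constants $c_1,c_2,c_3$ and those implied by $O(\cdot)$ are absolute. A *zero-free* function is a holomorphic function without zeros. Convergence of holomorphic functions is locally uniform. Throughout,
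$$z=\frac{1-s}{1+s},\qquad 0<\alpha\le\frac1{16},\qquad\gamma\ge2 .$$

## II. Problem Formulation: Disconnection-aware Observer Design

### A. Networked Control System and Separation-based Reconfiguration

Following [1], consider finitely many subsystems
$$
\Sigma_i:\ \begin{cases}\dot x_i=A_ix_i+B_ir_i+U_iv_i+d_i\\ y_i=C_ix_i+D_ir_i+V_iv_i+n_i\\ w_i=E_ix_i+F_ir_i+W_iv_i .\end{cases}\tag{1}
$$
Here $r_i$ is a known input, $y_i$ is measured, and $d_i,n_i$ collect noise and attacks. The interaction is $v=Lw$ with a constant matrix $L$ whose permitted block pattern is symmetric.

If the subsystems in $\mathcal I$ remain, then $v_{\mathcal I}=L_{\mathcal I}w_{\mathcal I}$, where $L_{\mathcal I}$ is the principal block submatrix. This *configuration* $\Sigma_{\mathcal I}$ is assumed to be well-posed. Eliminating $v,w$ and suppressing the subscript $\mathcal I$ gives
$$\dot x=Ax+Br+d,\qquad y=Cx+Dr+n.\tag{2}$$

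A *design* consists of finite-dimensional proper LTI units
$$R_i:(y_i,r_i,\hat v_i)\mapsto(\hat x_i,\epsilon_i,\hat w_i)$$
and a constant matrix $\hat L$ with the block pattern of $L$. The outputs $\hat x_i$ and $\epsilon_i$ are the state estimate and the residual. In configuration $\mathcal I$, the remaining units are connected by $\hat v_{\mathcal I}=\hat L_{\mathcal I}\hat w_{\mathcal I}$, and nothing else changes. As in [1], direct feedthrough is allowed.

**Definition 1 (Tracking).** A design *tracks* $\Sigma_{\mathcal I}$ if the interconnection of the remaining units is well-posed and internally stable and, when $d=n=0$, $x-\hat x\to0$ for all inputs and initial states.

**Definition 2 (Width).** The *width* of a design is the least $\mu\ge0$ such that $\dim\hat v_i\le\mu(\dim v_i+\dim w_i)$ for all $i$.

The design in [1] has width at most one.

### B. Premises

We assume only that a bank of centralized observers exists, with quantified margins.

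**Definition 3.** The pair $(A,C)$ is *$(\alpha,\gamma)$-detectable* if $\|A\|,\|C\|\le1$ and some $H$ satisfies
$$\|H\|\le\gamma,\qquad\|e^{(A-HC)t}\|\le\gamma e^{-\alpha t}\quad(t\ge0).$$

Let $\mathfrak I$ be the family of possible remaining index sets.

**Assumption 1.** The pair $(A,C)$ of $\Sigma_{\mathcal I}$ is $(\alpha,\gamma)$-detectable for every $\mathcal I\in\mathfrak I$.

The gain $H$ may be dense and may depend on $\mathcal I$. Every finite family of detectable configurations satisfies Assumption 1 for some $\alpha,\gamma$ after time and outputs are rescaled.

### C. Minimum Communication Problem

**Problem 1.** Find the least $\mu^*(\alpha,\gamma)$ such that, for every network and family $\mathfrak I$ satisfying Assumption 1, some design of width at most $\mu^*(\alpha,\gamma)$ tracks $\Sigma_{\mathcal I}$ for all $\mathcal I\in\mathfrak I$.

## III. Proposed Disconnection-aware Observer Design

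### A. Structure of the Observer

The Laguerre functions $\ell_k=\sqrt2\,z^k/(s+1)$, $k\ge0$, form an orthonormal basis of $\mathcal H_2$ and satisfy
$$\ell_k=(z^k+z^{k+1})/\sqrt2,\qquad s\ell_k=(z^k-z^{k+1})/\sqrt2.\tag{3}$$
Fix $m\ge1$, and put $\theta=\alpha/60$ and $\rho=e^{\theta m/2}$. Each unit passes $r_i,y_i,\hat x_i$ through $\ell_0,\dots,\ell_{m-1}$. At each instant, let $\xi=\mathrm{col}(\xi_0,\dots,\xi_m)$ minimize
$$\sum_{k<m}\Big(\|\xi_k^--A\xi_k^+-B\ell_kr\|^2+\|C\xi_k^++D\ell_kr-\ell_ky\|^2+\rho^{-2}\|\xi_k^+-\ell_k\hat x\|^2\Big),\tag{4}$$
where $\xi_k^\pm=(\xi_k\pm\xi_{k+1})/\sqrt2$. Set
$$\hat x=\xi_0,\qquad\epsilon=y-C\hat x-Dr.\tag{5}$$

Write (4) as $\|\mathcal F\xi-\varphi\|^2$ with $\varphi=\mathrm{col}(\ell_kBr,\ \ell_k(y-Dr),\ \rho^{-1}\ell_k\hat x)_{k<m}$. If $\mathcal F\xi=0$, then all $\xi_k^+$ and hence all $\xi_k^-$ vanish. Thus $\mathcal F$ is injective for every $(A,C)$, and the minimizer is a linear function of the filter states.

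**Lemma 1.** One design of width at most $m+1$ realizes (4) and (5) in every well-posed configuration. Its unit $R_i$ depends only on $\Sigma_i$, $m$, and $\alpha$.

*Proof.* The matrix $\Pi=\begin{bmatrix}A&B\\C&D\end{bmatrix}$ has the form
$$\Pi=\Pi_{11}+\Pi_{12}L_{\mathcal I}(I-WL_{\mathcal I})^{-1}\Pi_{21},$$
where $W,\Pi_{11},\Pi_{12},\Pi_{21}$ act subsystem by subsystem. A product with $\Pi$ is therefore evaluated by local static blocks joined through one copy of $L_{\mathcal I}$. By transposition, a product with $\Pi^{\sf T}$ uses one copy of $(L^{\sf T})_{\mathcal I}$.

The normal equations of (4) require one product of each kind for each $k$, and (5) requires one more product with $\Pi$. All other operations are local. Let $R_i$ consist of its filters and of the equations for its own variables. Then $\dim\hat v_i=(m+1)\dim v_i+m\dim w_i$.

The static equations of the interconnection are uniquely solvable because $\mathcal F$ is injective. The case $L=0$ shows that those of each unit alone are nonsingular, so $R_i$ is a proper system. ∎

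Write $\xi_0=\Theta\varphi$, where
$$\Theta=[I\ 0](\mathcal F^{\sf T}\mathcal F)^{-1}\mathcal F^{\sf T}=[X_k\ \ Y_k\ \ \rho Z_k]_{k<m}.$$
Put $X=\sum_{k<m}X_k\ell_k$, and define $Y,Z$ likewise. Call a matrix $\Theta'$ of the same format *feasible* if its transfer matrices satisfy
$$X'(sI-A)+Y'C+Z'=I.\tag{6}$$

**Lemma 2.** $\Theta$ is feasible, and every feasible $\Theta'$ satisfies
$$\Theta'\Theta'^{\sf T}=\Theta\Theta^{\sf T}+(\Theta'-\Theta)(\Theta'-\Theta)^{\sf T}.$$

*Proof.* By (3), $\mathcal F\,\mathrm{col}(z^kI)_{k\le m}=\mathrm{col}(\ell_k(sI-A),\ell_kC,\rho^{-1}\ell_kI)_{k<m}$. Hence (6) is equivalent to $\Theta'\mathcal F=[I\ 0]$. This holds for $\Theta$, and it implies $(\Theta'-\Theta)\Theta^{\sf T}=0$. ∎

### B. Tracking and Detection Capability

Call a quantity *moderate* if its norm is at most $(m\gamma/\alpha)^{O(1)}$. Call it *negligible* if its norm is at most a moderate multiple of $e^{-c\alpha m}$ for an absolute $c>0$.

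Let $(A,C)$ be $(\alpha,\gamma)$-detectable. For $\sigma\in\{0,\alpha/2\}$, let $P_\sigma$ be the stabilizing solution of
$$AP+PA^{\sf T}+2\sigma P+I-PC^{\sf T}CP=0.\tag{7}$$
Put $H_\sigma=P_\sigma C^{\sf T}$, $A_\sigma=A-H_\sigma C$, $X^\sigma=(sI-A_\sigma)^{-1}$, and $Y^\sigma=X^\sigma H_\sigma$. Let $X_k^\sigma,Y_k^\sigma$ be the Laguerre coefficients. The case $\sigma=0$ is the Kalman filter for independent white noises $d,n$ of unit intensity. To approximate this filter we use the extra condition
$$\|e^{(A-H_0C)t}\|\le\gamma e^{-\alpha t}\quad(t\ge0).\tag{8}$$

**Lemma 3.** Let $\sigma=\alpha/2$, or let $\sigma=0$ and assume (8). Then $P_\sigma$ is moderate, $P_\sigma\succeq(\sqrt2-1)I$, and $e^{\theta k}[X_k^\sigma\ Y_k^\sigma]$ is moderate uniformly in $k$. Moreover, some feasible $\Theta'$ differs negligibly from $[X_k^\sigma\ Y_k^\sigma\ 0]_{k<m}$.

*Proof.* The matrix $P_\sigma$ is the least error covariance for $(A+\sigma I,C)$. Comparison with the gain in Definition 3 gives $\|P_\sigma\|\le\gamma^2(1+\gamma^2)/\alpha$. Evaluating (7) on a unit eigenvector with eigenvalue $\lambda$ gives $1\le2\lambda+\lambda^2$, which is the lower bound.

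The matrix $e^{\alpha t/2}e^{A_\sigma t}$ is moderate for $t\ge0$. For $\sigma=0$ this follows from (8). For $\sigma=\alpha/2$ it follows from $A_\sigma P_\sigma+P_\sigma A_\sigma^{\sf T}+2\sigma P_\sigma\preceq0$. Also, (7) gives
$$\begin{bmatrix}A^{\sf T}&-C^{\sf T}C\\-I&-A-2\sigma I\end{bmatrix}\begin{bmatrix}I\\P_\sigma\end{bmatrix}=\begin{bmatrix}I\\P_\sigma\end{bmatrix}A_\sigma^{\sf T},$$
so $\|A_\sigma^k\|\le3^k(1+\|P_\sigma\|)$. Hence $(s+1)X^\sigma$ is holomorphic and moderate wherever $\mathrm{Re}\,s\ge-\alpha/4$ or $|s|\ge4$. At all other points,
$$|z|^2=1-\frac{4\,\mathrm{Re}\,s}{|1+s|^2}>1+\frac\alpha{25}\ge e^{2\theta}.$$
Cauchy's estimate for $(s+1)X^\sigma=\sqrt2\sum_k X_k^\sigma z^k$ on $|z|=e^\theta$ gives the coefficient bounds.

Truncate $X^\sigma,Y^\sigma$ after $m$ terms to obtain $\tilde X,\tilde Y$. Since $X^\sigma(sI-A)+Y^\sigma C=I$, the remainder $\tilde Z=I-\tilde X(sI-A)-\tilde YC$ is at most a moderate multiple of $e^{-\theta m}$ on $|z|=1$. By (3), it is a polynomial in $z$ of degree at most $m$. Let $\tilde Z_\infty$ be its value at $s=\infty$, and set
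$$X'=\tilde X+\frac{\tilde Z_\infty}{s+1},\qquad Y'=\tilde Y,\qquad Z'=\tilde Z-\tilde Z_\infty\frac{sI-A}{s+1}.$$
Then (6) holds. The polynomial $Z'$ vanishes at $z=-1$, so $Z'=\sum_{k<m}Z_k'\ell_k$. Each $Z'_k/\sqrt2$ is an alternating partial sum of the coefficients of $Z'$. Thus $\rho Z_k'$ is negligible. ∎

**Theorem 1.** There is $c_1$ with the following property. Let $0<\delta\le1/2$ and
$$m\ge c_1\alpha^{-1}\log\frac{\gamma}{\alpha\delta}.$$
In every $(\alpha,\gamma)$-detectable configuration, the design of Lemma 1 satisfies the following.

(i) It tracks the configuration, and its poles have real part below $-\alpha/1200$. From zero initial states, the residual is nonzero if and only if $(d,n)$ changes the output.

(ii) Suppose also that (8) holds. Then its steady-state error covariance under unit white noise is at most $(1+\delta)P_0$. From zero initial states, its residual is $\epsilon=(I+\Xi)\epsilon^{\rm K}$, where $\epsilon^{\rm K}$ is the Kalman innovation and $\Xi$ is stable with $\|\Xi\|_\infty\le\delta$.

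*Proof.* For large $c_1$, each negligible quantity below is at most $\delta/3$.

(i) By Lemmas 2 and 3, $\Theta$ is moderate, and so is each $e^{\theta m/2}Z_k$. On $\mathrm{Re}\,s\ge-\theta/20$ we have $|z|\le e^{\theta/8}$, so $|\ell_k|\le2e^{\theta m/8}$ for $k<m$. Hence $Z$ is negligible on this half-plane. The observer is
$$\hat x=XBr+Y(y-Dr)+Z\hat x.$$
Its characteristic polynomial is a power of $s+1$ times $\det(I-Z)$, which proves the pole bound.

By (6), the error $e=x-\hat x$ satisfies $(I-Z)e=Xd-Yn$, up to initial-state terms whose only pole is $-1$. This proves tracking. The map from $y$ to $\epsilon$ is $I-C(I-Z)^{-1}Y$. It equals $I$ at infinity and is therefore invertible, which proves the statement on the residual.

(ii) Take $\Theta'$ from Lemma 3 with $\sigma=0$, and let $P_e$ be the error covariance. Since $Z$ is negligible and $\|[X\ Y](\mathrm j\omega)\|^2\le2m\|\Theta\|^2/(1+\omega^2)$, the matrix $P_e$ differs negligibly from $\sum_k(X_kX_k^{\sf T}+Y_kY_k^{\sf T})$. Thus, up to negligible terms,
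$$P_0\preceq P_e\preceq\Theta\Theta^{\sf T}\preceq\Theta'\Theta'^{\sf T}\preceq P_0.$$
The first inequality is optimality of the Kalman filter, and the last follows from Parseval's identity. As $P_0\succeq(\sqrt2-1)I$, the covariance bound follows.

By Lemma 2, the same chain shows that $\Theta-\Theta'$ is negligible. Hence
$$[\Delta_1\ \Delta_2]=(I-Z)^{-1}[X\ \ {-Y}]-[X^0\ \ {-Y^0}]$$
is negligible in the $\mathcal H_\infty$ norm. By (6), $\Delta_1(sI-A)=\Delta_2C$. With $Q=\Delta_1H_0+\Delta_2$, this gives
$$[\Delta_1\ \Delta_2]=Q\,[CX^0\ \ I-CY^0].$$
The last factor maps $(d,n)$ to $\epsilon^{\rm K}$. Since $\epsilon=n+Ce$, we may take $\Xi=CQ$. ∎

In case (ii), on every interval $[0,t]$, the $L_2$ norm of the residual is within a factor $1\pm\delta$ of that of the centralized Kalman detector, for every attack and noise signal. Appendix B shows that tracking does not rely on solving (4) instantaneously.

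## IV. Fundamental Limit of Separation-based Reconfiguration

The idea is to let the number of connected loads move an unstable resonance past many sensor zeros. Each near cancellation forces a root on a polynomial whose degree is at most the number of communication inputs. Stability prevents one root from serving two cancellations.

### A. A Network with Variable Resonance

Fix an integer $\nu\ge1$, and put
$$h=\frac1{8\nu},\qquad\eta=\frac{\alpha h}{100\nu},\qquad s_k=\alpha+\mathrm jkh,\qquad b(s)=\prod_{k=-\nu}^{\nu}\frac{s-s_k}{s+\bar s_k}.$$
With $q,r,y\in\mathbb R^2$, consider the system
$$\dot q=A_\omega q+r,\quad y=\beta b(s)q,\qquad A_\omega=(\alpha+\eta)I+\omega\Omega,\quad\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.\tag{9}$$

**Lemma 4.** There are $\beta>0$ and a realization of $\beta b(s)I_2$ such that, for every $|\omega|\le1/4$, the pairs $(A,C)$ and $(A^{\sf T},B^{\sf T})$ of (9) are $(\alpha,\gamma_0)$-detectable with $\gamma_0=O(\alpha^{-7}e^{131\alpha\nu})$.

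*Proof.* We use $\prod_{i\ge1}(1+a^2/i^2)=\sinh(\pi a)/(\pi a)\le e^{\pi a}$ for $a>0$. The residue $b_k$ of $b$ at $-\bar s_k$ satisfies
$$|b_k|=2\alpha\prod_{i\ne k}\Big(1+\frac{4\alpha^2}{(i-k)^2h^2}\Big)^{1/2}\le2\alpha e^{16\pi\alpha\nu}.$$
Set $\beta^{-1}=16(1+\sum_k|b_k|)$. A real modal realization $(A_b,B_b,C_b,\beta I)$ has $A_b$ normal with eigenvalues $-\bar s_k$, and $\|B_b\|,\|C_b\|\le1/4$. Hence $\|A\|,\|B\|,\|C\|\le1$.

At $s=\alpha+\eta+\mathrm j\omega$, the squared modulus of the $k$th factor of $b$ is at least
$$\frac{\eta^2+(\omega-kh)^2}{9\alpha^2+(\omega-kh)^2}.$$
On each side of $\omega$, the successive distances $|\omega-kh|$ are at least $0,h,2h,\dots$. Therefore
$$|b(\alpha+\eta+\mathrm j\omega)|\ge\Big(\frac{\eta}{3\alpha}\Big)^2e^{-24\pi\alpha\nu}.$$
The normal matrix $\Gamma=\beta b(A_\omega)$ thus satisfies $\|\Gamma^{-1}\|=O(\nu^5e^{40\pi\alpha\nu})=O(\alpha^{-5}e^{131\alpha\nu})$.

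Let $\Psi=\int_0^\infty e^{A_bt}B_be^{-A_\omega t}dt$, so $\|\Psi\|\le1/(8\alpha)$. Replace the filter state $x_b$ by $\zeta=x_b-\Psi q$. For $r=0$ we obtain $\dot\zeta=A_b\zeta$ and $y=\Gamma q+C_b\zeta$. Use the gain $(3\alpha+\eta)\Gamma^{-1}$ on $q$ and zero on $\zeta$. The error matrix is block triangular with normal diagonal blocks $-2\alpha I+\omega\Omega$ and $A_b$. Its exponential has norm at most $(1+\|\Gamma^{-1}\|)e^{-\alpha t}$. Returning to the original coordinates costs at most a factor $(1+\|\Psi\|)^2$, which proves the claim for $(A,C)$.

For the dual pair, the feedback $r=-(3\alpha+\eta)q$ gives the same diagonal blocks, with overshoot $O(1/\alpha)$. ∎

We now build a star with hub $0$ and loads $1,\dots,N$. Each load is the static system $w_i=v_i\in\mathbb R^4$. The links are $v_i=w_0$ and $v_0=\sum_{i\in S}w_i$, where $S$ is the set of remaining loads. For integers $n_0$ and $l\ge1$ to be chosen, the hub realizes (9) with
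$$\omega=\omega(t_S),\qquad\omega(t)=\frac{t}{2(1+t^2)},\qquad t_S=\frac{|S|-n_0}{l}.\tag{10}$$

Such a hub exists. As a function of $\kappa=|S|$, (10) is rational of degree two with nonreal poles. It therefore equals $\omega_0+\kappa\,\mathsf c^{\sf T}(I-\kappa\mathsf W)^{-1}\mathsf b$, where $\mathsf W\in\mathbb R^{2\times2}$ has no real eigenvalue. Take
$$\dot q=A_{\omega_0}q+(\mathsf c^{\sf T}\otimes\Omega)v_0+r,\qquad w_0=(\mathsf b\otimes I_2)q+(\mathsf W\otimes I_2)v_0.$$
Let $\mathfrak I$ contain all subsets of $\{0,\dots,N\}$. All configurations are well-posed, and those without the hub have no state. By Lemma 4, Assumption 1 holds with $(\alpha,\gamma_0)$ for all $N,n_0,l$.

A family indexed by $S$ has *degree at most $m$* if it is a polynomial of degree at most $m$ in the indicator vector of $S$.

**Lemma 5.** Suppose that a design with $\dim\hat v_0\le m$ tracks every configuration of the star. Then there are functions $\chi_S$, zero-free on $\mathrm{Re}\,s>0$, and numbers $\psi_{k,S}$, all of degree at most $m$ in $S$, such that
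$$\chi_S(s_k)=\psi_{k,S}\,\big(kh+\mathrm j\eta-\omega(t_S)\big),\qquad|k|\le\nu.\tag{11}$$

*Proof.* Every unit is stable because singletons belong to $\mathfrak I$. The load units give $\hat v_0=\Phi_S\hat w_0$, where $\Phi_S=\sum_{i\in S}\Phi_i$ and each $\Phi_i$ is stable. Partition the transfer matrix of the hub unit from $((y,r),\hat v_0)$ to $(\hat q,\hat w_0)$ into blocks $R_{11},\dots,R_{22}$. Put
$$\chi_S=\det(I-\Phi_SR_{22}),\qquad[F_y\ F_r]=R_{11}+R_{12}(I-\Phi_SR_{22})^{-1}\Phi_SR_{21}.$$
Internal stability makes $\chi_S$ zero-free. By the adjugate formula, $\chi_S$ and $\chi_SF_r$ have degree at most $m$.

Tracking for all sinusoidal inputs forces the transfer matrix from $r$ to $q-\hat q$ to vanish. That is,
$$F_y\,\beta b+F_r\,(sI-A_{\omega(t_S)})=I.\tag{12}$$
At $s_k$ the first term is zero, since $F_y$ is stable. The vector $\mathsf e=(1,-\mathrm j)^{\sf T}$ satisfies $\Omega\mathsf e=\mathrm j\mathsf e$. Multiplying (12) at $s_k$ by $\chi_S(s_k)[1\ 0]$ on the left and by $\mathsf e$ on the right gives (11), with $\psi_{k,S}=\mathrm j\,[1\ 0](\chi_SF_r)(s_k)\,\mathsf e$. ∎

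### B. Degree Bound for a Real Parameter

We first treat the case where $\chi_S$ depends only on $t_S$ and this parameter ranges over the real line.

A local inverse of $\omega(t)$ is $g(\omega)=4\omega/(1+\sqrt{1-16\omega^2})$. Its Taylor coefficients are nonnegative, $g'(0)=2$, and $g'(1/7)<3$. Hence $|g'-2|<1$ on $|\omega|\le1/7$, and $g'\ge2$ on the real part of this disc. The points $t_k=g(kh+\mathrm j\eta)$ and $\tau_k=g(kh)\in\mathbb R$ therefore satisfy
$$\mathrm{Im}\,t_k\ge\eta,\qquad|t_k-\tau_k|\le3\eta,\qquad\tau_{k+1}-\tau_k\ge2h.\tag{13}$$

Let $\mathcal D=\{s:|z|<1-\alpha/2\}$, a disc with compact closure in the open right half-plane. Since $|1+s_k|^2\le2$, we have $|z(s_k)|\le1-\alpha$.

**Lemma 6.** Let $p(s,t)\not\equiv0$ be a polynomial in $t$ of degree at most $m$, with coefficients holomorphic on $\mathcal D$. Suppose that for each real $t$ the function $p(\cdot,t)$ is zero-free or identically zero. If $p(s_k,t_k)=0$ for all $|k|\le\nu$, then $m\ge2\nu+1$.

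*Proof.* If $p(\cdot,t')\equiv0$ for a real $t'$, divide $p$ by $t-t'$. The quotient satisfies the hypotheses, by Hurwitz's theorem and because no $t_k$ is real. After finitely many divisions, $p(\cdot,t)$ is zero-free for every real $t$. The leading coefficient is the limit of $p(\cdot,t)/t^{\deg p}$ as $t\to+\infty$, so it is zero-free too. We may therefore assume that $p$ is monic in $t$.

The roots of $p(s,\cdot)$ now move continuously with $s$ and are never real. Define
$$u_k(s)=\mathrm{Im}\sum_t\frac1{\tau_k-t}=\sum_t\frac{\mathrm{Im}\,t}{|t-\tau_k|^2},$$
where the sums run over the roots in the upper half-plane, with multiplicity. The first sum is locally a contour integral that depends holomorphically on $s$. Thus $u_k$ is harmonic and nonnegative on $\mathcal D$.

By (13), $u_k(s_k)\ge1/(9\eta)$. Harnack's inequality in the variable $z$, whose origin is $s=1$, gives
$$u_k(1)\ge\frac\alpha4\,u_k(s_k)\ge\frac\alpha{36\eta}.$$
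Each summand is at most $1/|t-\tau_k|$. If $m\le2\nu$, then $p(1,\cdot)$ has a root within $36\eta m/\alpha<h$ of every $\tau_k$. By (13), these $2\nu+1$ roots are distinct, a contradiction. ∎

### C. Reduction to a Real Parameter

A designer may give identical loads different units, so $\chi_S$ need not depend only on $|S|$. Averaging over sets of equal size preserves the degree, but it can create zeros. The next lemma finds a part of the network on which it does not. No bound on the units is available, so the required compactness comes from Cartan's theorem, through Lemma 8 in Appendix A.

**Lemma 7.** Let $m,K\ge1$ and $n_1=mK^2$. There is $N$ with the following property. Let $(\chi_S)_{S\subseteq\{1,\dots,N\}}$ be zero-free on $\mathrm{Re}\,s>0$ and of degree at most $m$. Then there are disjoint sets $S_0,S_1$ of sizes $n_1,K$ such that, for each $\kappa=0,\dots,K$, the average of $\chi_{S_0\cup T}$ over the $\kappa$-element sets $T\subseteq S_1$ is zero-free on $\mathcal D$.

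*Proof.* Put $\varepsilon=1/(6K)$. Let $\mathcal G$ be the finite set given by Lemma 8(b) for $2^{m+1}$ functions on the right half-plane and the compact set $\bar{\mathcal D}$. We may assume $\mathcal G=-\mathcal G$.

*Step 1: coloring.* Fix $\kappa\in\{0,\dots,K\}$ and a set $\pi$ of $m+1$ positions in $\{1,\dots,n_1+\kappa\}$. Given a set $Q$ of $n_1+\kappa+m+1$ loads, cut it in increasing order into $n_1+\kappa$ blocks, with pairs at the positions in $\pi$ and singletons elsewhere. For $a\in\{0,1\}^\pi$, form $Q(a)$ by keeping all singletons and one element of each pair: the smaller if $a_i=0$, and the larger otherwise.

The indicator vector of $Q(a)$ is affine in $a$. An $(m+1)$-fold difference annihilates polynomials of degree $m$, so
$$\sum_a(-1)^{|a|}\chi_{Q(a)}=0.$$
By Lemma 8(b), there are $a\ne a'$ and $f\in\mathcal G$ such that
$$\Big|\frac{\chi_{Q(a)}}{f\chi_{Q(a')}}-1\Big|\le\varepsilon\quad\text{on }\bar{\mathcal D}.\tag{14}$$
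Color $Q$ by one such triple $(a,a',f)$.

The numbers of colorings and of colors depend neither on $N$ nor on the family. For large $N$, Ramsey's theorem gives $3(n_1+K)$ loads on which every coloring is constant. Group them into consecutive triples, and let $\mathcal H$ be the set of middle elements. Each element of $\mathcal H$ has its own left and right neighbor.

*Step 2: most positions are insensitive.* Call position $i$ *insensitive for $\kappa$* if $|\chi_S/\chi_{\tilde S}-1|\le3\varepsilon$ on $\bar{\mathcal D}$ whenever $S,\tilde S\subseteq\mathcal H$ have size $n_1+\kappa$ and their increasing lists differ only at position $i$. We claim that every $\pi$ contains such a position.

Let $(a,a',f)$ be the constant color for $(\kappa,\pi)$, and choose $i\in\pi$ with $a_i\ne a_i'$. Given $S,\tilde S$ as above, add the same $m+1$ elements to both, as follows.

- At each position $i'\in\pi\setminus\{i\}$, add the right neighbor of the common element if $a_{i'}=0$, and its left neighbor otherwise.
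- At position $i$, add the right neighbor of the larger of the two elements if $a_i=0$, and the left neighbor of the smaller otherwise.

The resulting sets $Q,\tilde Q$ satisfy $Q(a)=S$, $\tilde Q(a)=\tilde S$, and $Q(a')=\tilde Q(a')$. Applying (14) to both gives
$$|\chi_S/\chi_{\tilde S}-1|\le2\varepsilon/(1-\varepsilon)\le3\varepsilon.$$
This proves the claim. Hence, for each $\kappa$, at most $m$ positions fail to be insensitive.

*Step 3: choice of the sets.* We seek $i_0\in\{0,\dots,n_1\}$ such that, for every $\kappa$, the positions $i_0+1,\dots,i_0+\kappa$ are insensitive for $\kappa$. At most $\sum_\kappa m\kappa\le n_1$ values are excluded, so $i_0$ exists. Let $S_1$ consist of the elements of $\mathcal H$ of ranks $i_0+1,\dots,i_0+K$, and let $S_0=\mathcal H\setminus S_1$.

Let $T_\kappa$ be the $\kappa$ smallest elements of $S_1$. Any $\kappa$-element set $T\subseteq S_1$ becomes $T_\kappa$ when its elements are moved to the left one at a time, starting with the smallest. Each move changes one insensitive position of $S_0\cup T$. Therefore
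$$|\chi_{S_0\cup T}/\chi_{S_0\cup T_\kappa}-1|\le(1+3\varepsilon)^K-1<1\quad\text{on }\bar{\mathcal D}.$$
The average over $T$ satisfies the same bound, and so it has no zeros. ∎

**Proposition 1.** There are $N,n_0,l$ for which no zero-free functions $\chi_S$ on $\mathrm{Re}\,s>0$ and numbers $\psi_{k,S}$, all of degree at most $2\nu$, satisfy (11).

*Proof.* Let $m=2\nu$. For each $l\ge(m+1)^2$, put $K=2l^2$ and $n_0=mK^2+l^2$, and take $N$ from Lemma 7. Suppose that such families exist for every $l$.

The average of a product of $i$ distinct indicators over the $\kappa$-element subsets of $S_1$ is $\binom\kappa i/\binom Ki$. Hence the averages in Lemma 7 are the values of a polynomial $p_l(s,t)$ of degree at most $m$ in $t=(\kappa-l^2)/l=t_{S_0\cup T}$. The function $p_l(\cdot,t)$ is zero-free on $\mathcal D$ for all $t$ in the grid $l^{-1}\mathbb Z\cap[-l,l]$.

Average (11) in the same way and multiply by $1+t^2$. This gives an equality between polynomials of degree at most $m+2$ at $2l^2+1>m+2$ points, hence an identity. Since $\omega(t_k)=kh+\mathrm j\eta$, we obtain $p_l(s_k,t_k)=0$.

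Consider the integers $1,\dots,(m+1)^2$, which lie in every grid. Pass to a subsequence of $l$ such that, for each pair $t,t'$ of them, either $p_l(\cdot,t)/p_l(\cdot,t')$ converges to a zero-free function or no subsequence of it does. The first alternative defines an equivalence relation.

The values of a polynomial of degree at most $m$ at $m+2$ given points satisfy a fixed linear relation with nonzero coefficients. By Lemma 8(a), any $m+2$ of our integers therefore include an equivalent pair. There are thus at most $m+1$ classes, and one of them has at least $m+1$ members.

Let $t'$ belong to this class. By Lagrange interpolation, $p_l/p_l(\cdot,t')$ converges to a polynomial $p$ of degree at most $m$, with $p(\cdot,t')=1$ and $p(s_k,t_k)=0$. Every real $t$ is a limit of grid points. By Hurwitz's theorem, $p(\cdot,t)$ is zero-free or identically zero. This contradicts Lemma 6. ∎

### D. Minimum Communication

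**Theorem 2.** There are $c_2,c_3>0$ with the following property. For $\gamma\ge c_2\alpha^{-8}$, some finite star satisfies Assumption 1 with $\mathfrak I$ the family of all subsets, and:

(i) each configuration, taken singly, is tracked by a design without communication;

(ii) every design that tracks all configurations has width at least $c_3\alpha^{-1}\log\gamma$.

Consequently, for $\gamma\ge c_2\alpha^{-8}$,
$$c_3\,\alpha^{-1}\log\gamma\ \le\ \mu^*(\alpha,\gamma)\ \le\ O(\alpha^{-1}\log\gamma).$$

*Proof.* Set $\nu=\lfloor\log\gamma/(1048\alpha)\rfloor$. For large $c_2$, we have $\nu\ge4$ and $\gamma_0=O(\alpha^{-7}\gamma^{1/8})\le\gamma$. Take the star of Proposition 1. Lemma 4 gives Assumption 1. It also gives (i), since the hub can run the centralized observer.

By Lemma 5 and Proposition 1, a design that tracks all configurations has $\dim\hat v_0\ge2\nu+1$. As $\dim v_0+\dim w_0=8$, this proves (ii). The upper bound follows from Lemma 1 and Theorem 1 with $\delta=1/2$. ∎

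Theorem 2 solves Problem 1 up to a constant factor in this range. The next corollary shows that the obstruction persists under the open-loop stability assumed in [1].

**Corollary 1.** Fix $\alpha$ and any finite $\mu$. There is a network in which every configuration is stable and has a centralized observer with poles in $\mathrm{Re}\,s\le-4\alpha$, but no design of width at most $\mu$ tracks all configurations with poles in $\mathrm{Re}\,s<-3\alpha$.

*Proof.* Take the star of Proposition 1 with $2\nu\ge8\mu$, and subtract $3\alpha I$ from the state matrix of the hub. Stability is immediate, and Lemma 4 gives the centralized observers. Suppose that such a design exists, and add $3\alpha I$ to the state matrices of its units. The resulting design is internally stable in every configuration and satisfies the rational identity (12) for the original star. The proof of Lemma 5 uses only these facts, so Proposition 1 gives a contradiction. ∎

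The star is large, and the proof gives no explicit bound on its size. If the same unit must serve networks of all sizes, degree two already suffices. Consider rings of subsystems
$$\dot q_i=(\alpha+\eta)q_i+\tfrac18\Omega(q_{i-1}+q_{i+1})+r_i,\qquad y_i=\beta b(s)q_i,$$
with $\nu$ as in Theorem 2. An orthogonal change of coordinates splits a ring into systems (9) with $|\omega|\le1/4$, so every ring is $(\alpha,\gamma)$-detectable.

**Corollary 2.** Suppose that copies of one unit, with fixed links $\hat v_i=\hat L_-\hat w_{i-1}+\hat L_+\hat w_{i+1}$, track the isolated subsystem and the rings of all lengths. Then $\dim\hat v_i>\nu$.

*Proof.* Let $m=\dim\hat v_i$. On the spatial Fourier mode given by a root of unity $\lambda$, the plant is (9) with $\omega=\mathrm{Re}\,\lambda/4$, and the links act as $\Phi=\lambda^{-1}\hat L_-+\lambda\hat L_+$. Substitute $\lambda=(t+\mathrm j)/(1+\mathrm jt)$. Then $\omega=\omega(t)$, and $(1+t^2)\Phi$ is quadratic in $t$.

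Repeat the proof of Lemma 5 with $\Phi$ in place of $\Phi_S$, and multiply $\chi$ and $\psi_k$ by $(1+t^2)^m$. They become polynomials of degree at most $2m$. For a dense set of real $t$, the first is zero-free and (11) holds. Hence (11) holds identically in $t$. By Hurwitz's theorem, Lemma 6 applies and gives $2m\ge2\nu+1$. ∎

## V. Application to Disconnection-aware Control

Now regard $r_i$ as a control input. A *separation-based controller* consists of proper finite-dimensional LTI units $(y_i,\hat v_i)\mapsto(r_i,\hat w_i)$, connected and separated as before. Call a configuration *admissible* if both $(A,C)$ and $(A^{\sf T},B^{\sf T})$ are $(\alpha,\gamma)$-detectable.

**Theorem 3.** (i) There is a separation-based controller of width $O(\alpha^{-1}\log(\gamma/\alpha))$, whose $i$th unit depends only on $\Sigma_i,\alpha,\gamma$, that internally stabilizes every admissible configuration.

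(ii) For $\gamma\ge c_2\alpha^{-8}$, all configurations of the star in Theorem 2 are admissible. Every separation-based controller that internally stabilizes all of them has width at least a positive absolute constant times $\alpha^{-1}\log\gamma$.

*Proof.* (i) Apply Section III to $(A^{\sf T},B^{\sf T})$, with matrices $\mathcal F_c,\Theta_c$, and transpose (6). This gives
$$(sI-A)X_c+BY_c+Z_c=I,\qquad\|Z_c\|_\infty\le1/2.$$
Put $\bar X=(s+1)X_c$ and $\bar Y=(s+1)Y_c$, so that $\bar X(\infty)=I$. With $\hat x$ from Theorem 1, use
$$\phi=\hat x-(\bar X-I)\phi,\qquad r=-\bar Y\phi.$$
The vector $\Theta_c^{\sf T}\phi=\mathcal F_c(\mathcal F_c^{\sf T}\mathcal F_c)^{-1}\mathrm{col}(\phi,0)$ is computed as in Lemma 1, with $m$ copies each of $L$ and $L^{\sf T}$. The local filters $\sqrt2(z^k-(-1)^k)$ and $\sqrt2z^k$ then produce $(\bar X-I)\phi$ and $\bar Y\phi$. Both $\phi$ and $r$ are functions of filter states, so the closed loop is well-posed.

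With $x$ in place of $\hat x$, the characteristic polynomial is a power of $s+1$ times
$$\det\begin{bmatrix}sI-A&B\bar Y\\-I&\bar X\end{bmatrix}=\det\big((s+1)(I-Z_c)\big).$$
This loop is therefore stable. Since $\hat x-x\to0$ for every input and the observer is internally stable, all closed-loop states tend to zero.

(ii) Admissibility is Lemma 4. Join each subsystem to its controller unit. The resulting systems are stable because singletons belong to $\mathfrak I$. The hub has input port $(v_0,\hat v_0)$, of dimension $m=\dim\hat v_0+4$.

Let $F_d,F_n$ be the closed-loop maps to $q$ from a disturbance $d$ added to $\dot q$ and from the measurement noise $n$. The inputs $d=(sI-A_\omega)\phi$ and $n=-\beta b\phi$ give $q=\phi$ and $y=0$, with the controller at rest. Hence
$$F_d(sI-A_\omega)-F_n\beta b=I.$$
This identity has the form (12), and the proof of Lemma 5 applies to the joined systems. Proposition 1 gives $\dim\hat v_0\ge2\nu-3\ge\nu$. ∎

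## VI. Conclusion

Fixed LTI units can replace a bank of centralized observers under arbitrary disconnection. For $\gamma\ge c_2\alpha^{-8}$, the worst-case width they need is of order $\alpha^{-1}\log\gamma$, which is the guaranteed settling time of the centralized observers. In this sense, exchanging whole windows of interaction signals, as moving-horizon methods do, is optimal even when only stability is required.

Three questions remain. The exact order for $\gamma<c_2\alpha^{-8}$ is not determined here. The lower bound concerns observers and stabilizing controllers, and it does not cover residual generators that avoid estimating the state. Finally, it does not cover time-varying or nonlinear units, which could share one channel over time or learn the configuration.

## Appendix A: Brief Review of Cartan's Theorem

Consider a sequence of $p$-tuples $(f_1,\dots,f_p)$ of zero-free functions on the unit disc with $f_1+\dots+f_p=0$. A set $J\subseteq\{1,\dots,p\}$ is a *C-class* if, for some $k\in J$, the ratios $f_i/f_k$ with $i\in J$ are locally uniformly bounded along the sequence and $\sum_{i\in J}f_i/f_k\to0$.

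**Cartan's theorem** ([18]; see also [19]). Along some subsequence, either $\{1,\dots,p\}$ is a C-class or there are two disjoint C-classes.

We need only the existence of one C-class. Cartan's stronger conjecture, that the indices can be partitioned into C-classes, is false [19] and is not used.

**Lemma 8.** Consider $p$-tuples of zero-free functions with sum zero on a disc or a half-plane.

(a) Every sequence of such tuples has a subsequence along which some ratio $f_i/f_k$, $i\ne k$, converges to a zero-free function.

(b) For each compact subset and each $\varepsilon>0$, there is a finite set $\mathcal G$ of zero-free functions such that every tuple satisfies $|f_i/(ff_k)-1|\le\varepsilon$ on that subset for some $i\ne k$ and $f\in\mathcal G$.

*Proof.* By conformal mapping, we may work on the unit disc.

(a) Take a C-class $J$ with its index $k$. By Montel's theorem, we may assume that all $f_i/f_k$ with $i\in J\setminus\{k\}$ converge. Their limits sum to $-1$, so one of them is not identically zero. It is zero-free by Hurwitz's theorem.

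(b) Choose a countable dense subset of the zero-free functions. If the claim fails, then for each $n$ some tuple violates it for the first $n$ members of this subset. By (a), along a subsequence some ratio converges to a zero-free function. One fixed member approximates this limit within relative error $\varepsilon/2$ on the compact subset, which is a contradiction for large $n$. ∎

## Appendix B: Implementation without Additional Algebraic Loops

Replace the minimization of (4) by
$$\dot\xi_k=A\xi_k+Bz^kr-\tau^{-1}\big[\mathcal F^{\sf T}(\mathcal F\xi-\varphi)\big]_k,\qquad k=0,\dots,m.\tag{15}$$
The $\xi_k$ are now states. The only algebraic loops are copies of the one in the physical model and of its transpose, and these are absent when all $W_i=0$. The width is at most $2m+2$.

**Proposition 2.** Let $m$ be as in Theorem 1. For $\tau>0$ below a threshold that depends only on $m$ and $\alpha$, the design (15) tracks every $(\alpha,\gamma)$-detectable configuration.

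*Proof.* Since $\|A\|\le1$,
$$\|\xi_k\|^2+\|\xi_{k+1}\|^2\le2\|\xi_k^--A\xi_k^+\|^2+3\|\xi_k^+\|^2.$$
Thus $\mathcal F^{\sf T}\mathcal F\succeq I/(3\rho^2)$, while $\|\mathcal F\|=O(1)$. For $\tau\le1/(6\rho^2)$ and $\mathrm{Re}\,s\ge0$, the matrix
$$G_\tau(s)=\tau(sI-I\otimes A)+\mathcal F^{\sf T}\mathcal F$$
therefore has an inverse of norm at most $6\rho^2$.

Let $\Lambda=\mathrm{col}(0,0,\rho^{-1}\ell_kI)_{k<m}$ and $d=n=0$. Up to initial-state terms, the error $\tilde\xi=\mathrm{col}(z^kx)-\xi$ obeys $G_\tau\tilde\xi=\mathcal F^{\sf T}\Lambda e$, where $e=\tilde\xi_0$. The unforced observer contains the same loop. Its loop transfer matrix is $Z_\tau=[I\ 0]G_\tau^{-1}\mathcal F^{\sf T}\Lambda$, which equals $Z$ at $\tau=0$.

The resolvent identity and the bound $\|\Lambda(s)\|\le\rho^{-1}\sqrt{2m}/|s+1|$ give
$$\|Z_\tau-Z\|_\infty=O(\tau\rho^3\sqrt m).$$
Since $\|Z\|_\infty\le1/2$, the small-gain theorem gives stability and tracking for small $\tau$. ∎
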